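# Public Good Provision with Almost Transparent Accounts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what citizens should be told about a common fund whose Governor can embezzle it, but suffers a large fixed loss if she provides less than the public believes it contains. The $N$ citizens are audited independently and have independent private valuations, each either zero or above a known bound. We construct a reporting policy that publishes the true fund with probability arbitrarily close to one and yields a unique equilibrium, in which everyone who values the public good contributes. The policy needs no penalties and does not depend on the distribution of valuations. It requires that other revenue be log-concave and predictable enough, and that audits and zero-valuation citizens supply a minimum of randomness, which does not grow with $N$. Suppose further that there is no other revenue, that zero and the lowest positive valuation have probabilities bounded away from zero, and that the expected number of audits diverges, however slowly. Then the loss is of order $\sqrt{N/\log N}$ and matches, including the constant, the best equilibrium of the best payment-based provision rule under commitment. Yet every such rule has an equilibrium that provides at most a constant multiple of compulsory revenue.

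**Keywords:** Public goods; Embezzlement; Transparency; Psychological game theory; Unique implementation.

**JEL Codes:** D73, D82, H41

## 1 Introduction

Publishing the accounts is a standard remedy for embezzlement. When Uganda began to print school grants in newspapers, the share that reached the schools rose sharply (Reinikka and Svensson, 2005). But an official who spends whatever she receives leaves the free-rider problem intact, since withholding one unit then reduces provision by only one unit.

Anwar, Matros and SenGupta (2022) identify a force that works the other way. Their Governor privately observes a common fund and feels guilty if she provides less than the fund is expected to contain. When a missing contribution puts that expectation out of reach, she keeps everything, so each citizen is pivotal. The resulting efficient equilibrium requires that nobody ever fails to pay, and at low penalties it coexists with universal free-riding. The authors stress the importance of managing expectations, and leave heterogeneous populations and asymmetric strategies open. How should expectations be managed, and how much can this achieve?

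This paper adds private valuations and a public report on the fund to their game, and makes audits independent. Some citizens, called holdouts, do not value the public good. The others contribute if a unit of payment raises expected provision by more than a known multiple $\theta>1$. The only instrument is the accuracy of the report, which appears after all payments have been made.

There are three main results.

First, an almost perfectly accurate report makes contribution by all non-holdouts the **unique equilibrium**, with asymmetric and mixed strategies allowed (Proposition 1). The report occasionally overstates the fund by one unit and occasionally understates it. Citizens therefore distrust unusually low figures, and after such a figure the Governor cannot meet their expectations. Bayes' rule places the cutoff for distrust where it gives every citizen enough reason to pay, whatever the others do. With equal holdout probabilities and no other revenue, it suffices that the expected numbers of audits and of holdouts exceed a constant times $\theta^2$, however large the population.

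Second, the policy is **asymptotically optimal** (Proposition 2). Suppose there is no other revenue, and that holdouts and citizens with the lowest positive valuation are non-vanishing shares of the population. Every equilibrium of every provision rule, even one that observes who paid, then loses at least $(\theta-1-o(1))\sqrt{\bar v/\log N}$, where $\bar v$ is the variance of the fund when all non-holdouts pay. Our policy attains this bound whenever the expected number of audits diverges.

Third, **commitment cannot give the same guarantee** (Proposition 3). Every provision rule has an equilibrium that provides at most a constant multiple of compulsory revenue. With a large but fixed number of audits, the worst equilibrium under commitment stays bounded, while provision by the corruptible Governor grows linearly in $N$.

We also give conditions under which convex guilt or too few audits defeat every reporting policy. Finally, we carry the idea over to an ordinary game with unequal liabilities and partial evasion (Proposition 4).

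The paper belongs to psychological game theory (Geanakoplos, Pearce and Stacchetti, 1989; Battigalli and Dufwenberg, 2007, 2009), where information can matter even to players who have no moves left. Attanasi, Rimbaud and Villeval (2019) document guilt among intermediaries who can embezzle. We use the commitment assumption of information design (Kamenica and Gentzkow, 2011). That literature has studied psychological audiences (Lipnowski and Mathevet, 2018), endogenous priors (Boleslavsky and Kim, 2018) and adversarial equilibrium selection (Mathevet, Perego and Taneva, 2020; Morris, Oyama and Takahashi, 2024). Here it is the dependence of the prior on play that removes the bad equilibria. Prat (2005) gives a different reason why transparency can be harmful.

We also build on work on collective incentives. Punishing a group after unusually low output is the idea of Holmström (1982), following Mirrlees (1999). Mailath and Postlewaite (1990), Al-Najjar and Smorodinsky (2000) and Hellwig (2003) establish square-root limits on pivotality, and Sugaya and Wolitzky (2024) study related rates for tail tests in repeated games. Closest to our efficiency result are Xi and Xie (2021), who provide a public good when total reported value exceeds a threshold slightly below its mean. Their designer knows that mean and charges citizens only when the good is provided. Our designer does not know the mean and cannot return payments.

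Bad equilibria are a familiar problem in tax enforcement (Bassetto and Phelan, 2008). Known remedies in public good and team problems use refunds (Bagnoli and Lipman, 1989), refund bonuses (Tabarrok, 1998), messages backed by transfers (Ma, 1988), or individual rewards (Winter, 2004; Halac, Lipnowski and Rappoport, 2021). Our policy uses none of these.

Section 2 sets out the model and Section 3 gives an example. Section 4 constructs the policy and establishes uniqueness and optimality. Section 5 shows when free-riding survives, Section 6 removes guilt, and Section 7 concludes.

## 2 The Model

There are $N\ge2$ citizens and a Governor.

**Stage 1: Contributions.** Citizen $i$ privately learns his valuation $a_i$. Valuations are independent, not necessarily identically distributed, and have finite supports in $\{0\}\cup[\underline a,\bar a]$, where $\underline a>0$. A citizen with $a_i=0$ is a *holdout*, and $\varepsilon_i=\Pr(a_i=0)$. Citizens simultaneously choose whether to contribute, $c_i\in\{0,1\}$.

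**Stage 2: Audits.** Each citizen is audited ($\omega_i=1$) independently with probability $q\in(0,1/2]$. The expected number of audits is $k=qN$. An audited shirker pays the unit and a deadweight penalty $z\ge0$. With $Y_i=\max\{c_i,\omega_i\}$, the fund is
$$X=\sum_{i=1}^N Y_i+Z .$$
Other revenue $Z$ is an independent, bounded, nonnegative integer variable with a log-concave distribution; $Z=0$ is allowed. Let $L$ be the largest possible fund.

**Stage 3: Report.** A statistical office publishes a report $R$, drawn from a finite set with probabilities that depend only on $X$. These probabilities are fixed in advance and form the *reporting policy*. The office has no power over spending.

**Stage 4: Allocation.** The Governor sees $X$ and $R$, provides $g\in[0,X]$, and keeps the rest.

**Payoffs.** Citizen $i$ receives $a_ig-Y_i-z(1-c_i)\omega_i$. The Governor receives
$$X-g-\sigma\mathbf 1\{g<\tau(R)\},\qquad \tau(r)=\mathbb E[X\mid R=r],$$
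where $\sigma>L$. Her unique best response is
$$g=\tau(R)\,\mathbf 1\{X\ge\tau(R)\}.\tag{1}$$

**Beliefs and equilibrium.** The public expectation $\tau$ is computed from the citizens' strategy profile and is unchanged by a unilateral deviation. In equilibrium, the Governor and every type of every citizen respond optimally. Reports of probability zero play no role below.

**Citizens' incentives.** Let $D_i$ be the increase in expected provision when $Y_i$ is set to 1 rather than 0. Citizen $i$'s gain from contributing is
$$(1-q)(a_iD_i-\gamma),\qquad \gamma=1-\frac{qz}{1-q}.\tag{2}$$
We assume $\bar a<\gamma$, so that nobody would contribute to an honest Governor. Define
$$\theta=\gamma/\underline a,\qquad \theta_0=\gamma/\bar a,\qquad 1<\theta_0\le\theta .$$
Every non-holdout type contributes if $D_i>\theta$. Shirking is optimal for every type if $D_i\le\theta_0$.

Holdouts always shirk. We may therefore restrict attention to *admissible* profiles, in which $y_i=\Pr(Y_i=1)$ lies between $q$ and $\bar y_i=1-(1-q)\varepsilon_i$. *Full compliance* means $y_i=\bar y_i$ for all $i$. For a given profile, let $f$ and $h_i$ be the mass functions of $X$ and $X_{-i}=X-Y_i$, and put
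$$\mu=\mathbb EX,\qquad V=\operatorname{Var}X,\qquad v=\sum_i y_i(1-y_i).$$
The values of these three quantities under full compliance are $\bar\mu$, $\bar V$ and $\bar v$.

**Commitment benchmark.** A *provision rule* replaces the Governor by a fixed function that assigns to each $(Y_1,\dots,Y_N,Z)$ an expected provision in $[0,X]$. An equilibrium under a reporting policy is also an equilibrium of the provision rule it induces.

**Interpretation.** With an uninformative report, the Governor is the reputation-sensitive Governor of Anwar et al. (2022). As in their paper, her standard is what the public thinks is available, not what it predicts she will provide. They audit exactly $k$ citizens. Universal shirking then makes the fund deterministic and leaves no uncertainty for a report to act on, which is why we use independent audits.

## 3 Illustrative Example

Let $Z=0$, and let each valuation be $0$ with probability $\varepsilon\in(0,1)$ and $a$ otherwise. Hold $q$, $z$, $a$ and $\varepsilon$ fixed as $N$ grows. The proofs are in Appendix A.

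**Observation 1 (Transparency).** *If $R=X$, the unique equilibrium is universal shirking.*

*Intuition.* The public expects exactly what is in the fund, and the Governor provides it. Nothing is stolen, but nobody is pivotal.

**Observation 2 (Secrecy).** *If the report is uninformative and $N$ is large, the unique equilibrium is full compliance. Expected embezzlement, as a share of the expected fund, tends to $1/2$.*

*Intuition.* The Governor's threshold follows the mean of the fund. At every profile a citizen is pivotal with probability of order $N^{-1/2}$, for a stake of order $N$. But the fund falls below its mean half of the time.

**Observation 3 (Occasional silence).** *Suppose the office is silent with probability $B/\sqrt N$ and otherwise publishes $X$. For a large enough constant $B$ and all large $N$, the unique equilibrium is full compliance, and expected embezzlement is at most $(B+1)\sqrt N$. This remains true if the Governor suffers her loss only when $g<\tau-\Delta$, for any $\Delta\in[0,\sqrt N]$.*

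**Summary.** A little opacity does better than either extreme. Silence is still wasteful, because it destroys provision after small shortfalls, which say little about shirking. It must also be frequent when audits are few. The next section removes both defects.

## 4 Analysis

### 4.1 The Reporting Policy

Fix $\kappa>0$ and $\beta\in(0,1/2]$, and put $\eta=\beta/((1+\kappa)L)$. When the fund is $x$, the *almost transparent policy* reports
$$R=\begin{cases}
x+1 &\text{with probability }\eta(x+1),\text{ if }x<L,\\
x-d &\text{with probability }\eta\kappa/d,\text{ for }d=1,\dots,x,\\
x &\text{otherwise.}
\end{cases}\tag{3}$$
The report is wrong with probability at most $\beta$.

A report $r$ may overstate a fund of $r-1$ or understate a larger fund. Weighting each error by its size gives
$$\Pr(R=r)\,\big(\tau(r)-r\big)=\eta\big[\kappa\Pr(X>r)-r f(r-1)\big].\tag{4}$$
The sign does not depend on $\eta$. However rare the errors are, they decide whether the Governor can meet expectations after a true report. Define
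$$T=\min\{r\in\{0,\dots,L\}: r f(r-1)\ge\kappa\Pr(X>r)\}.\tag{5}$$
If the whole fund were provided when $X\ge T$ and nothing otherwise, citizen $i$'s effect on provision would be
$$D_i^*=T\,h_i(T-1)+\Pr(X_{-i}\ge T).$$
The Governor behaves almost exactly in this way.

**Lemma 1 (Governor's threshold).** *Let $k\ge2$. Under policy (3) and any admissible profile, $\tau(r)\le r$ if and only if $r\ge T$. Moreover,*
$$D_i\ge D_i^*-3\beta L,\qquad \mathbb E[X-g]\le\mathbb E[X\mathbf 1\{X<T\}]+2\beta L .$$

In (5), the term $rf(r-1)$ is the stake multiplied by the probability of being one unit short. The threshold therefore moves with the profile so as to maintain the value of being pivotal.

**Lemma 2 (Incentives at every profile).** *At any admissible profile:*

*(a) $D_i^*\ge(1+\kappa)\Pr(X>T+1)$ for every $i$.*

*(b) If $v\ge4$ and $\mu\ge(6\kappa+2)\sqrt V$, then*
$$\Pr(X\le T+1)\le\frac{4V}{\mu^2}+\frac{12\kappa\sqrt V}{\mu}+\frac{3}{2\sqrt v},\qquad
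\mathbb E[X\mathbf 1\{X<T\}]\le6\kappa\sqrt V+\frac{\mu}{\sqrt v}.$$

These lemmas and the propositions below are proved in Appendix C.

### 4.2 Unique Equilibrium

Choosing $1+\kappa$ somewhat above $\theta$ gives the first main result.

**Proposition 1 (Unique implementation).** *Let $\delta\in(0,1]$, $\kappa=(1+\delta)\theta-1$, $A=200\theta/\delta$ and $0<\beta\le\delta/(12L)$. Suppose that*

*(i) $\sum_i\min\{q,\varepsilon_i\}\ge A^2$;*

*(ii) $A\sqrt{\operatorname{Var}Z}\le k+\mathbb EZ$.*

*Then under policy (3) the game has a unique equilibrium, and it has full compliance. Expected embezzlement is at most*
$$\min\Big\{\,6\kappa\sqrt{\bar V}+\frac{\bar\mu}{\sqrt{\bar v}}+1,\ \ \frac{\delta\bar\mu}{10}\Big\}.$$

When $\varepsilon_i\ge q$ for all $i$, condition (i) says only that $k\ge A^2$. Condition (ii) bounds the forecast error of other revenue relative to compulsory revenue. It permits aggregate shocks proportional to $N$ when compulsory revenue is also proportional to $N$. The office needs to know only $\theta$ and $L$. The constant 200 is not optimized.

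### 4.3 Optimality

Expected provision cannot exceed $\bar\mu$. Define the *shortfall* of an equilibrium as
$$S=\bar\mu-\mathbb Eg .$$
It counts both unpaid contributions and money that is collected but not spent.

**Proposition 2 (Optimal shortfall).** *Fix $\underline a>0$ and $\rho>0$. Consider economies with $N\to\infty$ and $Z=0$ in which $\Pr(a_i=0)\ge\rho$ and $\Pr(a_i=\underline a)\ge\rho$ for all $i$. The other parameters may vary with $N$, with $\theta$ bounded away from 1.*

*(a) Uniformly over all provision rules and all their equilibria,*
$$S\ge(\theta-1-o(1))\sqrt{\bar v/\log N}.$$

*(b) Under the conditions of Proposition 1, the unique equilibrium satisfies*
$$S\le(\kappa+o(1))\sqrt{\bar v/\log N}.$$

*If $k\to\infty$, the choice $\delta=k^{-1/4}$ meets those conditions for large $N$, and the two bounds agree.*

Part (a) allows the designer to know every distribution, observe who paid, commit to spending, and select the equilibrium. To first order in the shortfall, an office with none of these powers does equally well. The bound also covers every other reporting policy and every other preference of the Governor. It does not cover mechanisms with further instruments, such as refunds, exclusion or messages from citizens.

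## 5 Free-Riding Equilibria

We now ask whether commitment, a different form of guilt, or fewer audits could give the same guarantee. Say that the Governor has *convex guilt* if her loss is $\ell(\tau-g)$, where $\ell$ is convex, nondecreasing and zero on $(-\infty,0]$. This includes the linear form used by Battigalli and Dufwenberg (2007).

**Proposition 3 (When free-riding survives).**

*(a) Commitment. Every provision rule has an equilibrium with*
$$\mathbb Eg\le\frac{\theta_0}{\theta_0-1}\,(k+\mathbb EZ).$$

*(b) Convex guilt. If $Z=0$, $\theta_0\ge\sqrt2$ and guilt is convex, universal shirking is an equilibrium under every reporting policy.*

*(c) Few audits. If $Z=0$ and $k\le2(\theta_0-1)^2$, universal shirking is an equilibrium under every reporting policy.*

Part (a) holds because a fixed rule creates a weighted potential game (Monderer and Shapley, 1996), whose potential is maximized at low contributions. The Governor escapes this argument because her rule changes with the profile she expects.

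Part (b) shows that the shape of guilt matters: a convex cost cannot replace the step. Part (c) shows that the order $\theta^2$ of the audit requirement in Proposition 1 cannot be improved when $\bar a/\underline a$ is bounded.

Propositions 1 and 3(a) give the following comparison.

**Corollary 1.** *Let $Z=0$ and $z=0$. Let valuations have a fixed common distribution with holdout probability $\varepsilon\in(0,1)$, and fix $k\ge(200\theta)^2$. As $N\to\infty$, the unique equilibrium under the policy of Proposition 1 with $\delta=1$ provides at least $(1-\varepsilon)N-O(\sqrt N)$ in expectation. Every provision rule has an equilibrium that provides at most the constant $k\theta_0/(\theta_0-1)$.*

## 6 A Governor without Guilt

Policy (3) relies on the Governor caring about very small disappointments. The idea behind (5), a threshold set where the hazard rate of the fund is about $\kappa/T$, does not. A player who secretly bets on revenue chooses such a threshold out of self-interest. Representing beliefs by the actions of an ordinary player goes back to Kolpin (1992).

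Let $Z=0$. Citizen $i$ now owes $w_i\in(0,1]$ and may pay any $c_i\in[0,w_i]$. If audited, he pays $w_i$ and a penalty $z(w_i-c_i)$. There is no restriction on holdout probabilities.

The Governor feels no guilt and cannot touch the fund. She chooses a target $t\ge0$ at the same time as citizens choose their payments. The whole fund is spent on the public good if $X\ge t+\xi$ and is lost otherwise, where $\xi$ is independent with distribution function $\Lambda(u)=1/(1+e^{-u/10})$. She is risk neutral and receives an outside prize $b\,t^{2\theta}$ if the fund is spent. The constant $b>0$ can be arbitrarily small.

**Proposition 4 (Sealed target).** *If $q\sum_iw_i\ge(200\theta)^2$, this game has an equilibrium, and in every equilibrium all non-holdouts pay in full. The expected amount lost is at most $\theta\sqrt\mu\,(18+\log\mu)$, where $\mu$ is the expected fund.*

This bound exceeds the rate in Proposition 2 by logarithmic factors, but it needs neither belief-dependent preferences nor a log-concave fund.

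## 7 Conclusion

For a Governor with a large step loss, rare errors in the public accounts can select full compliance as the unique equilibrium. Under the conditions of Proposition 2, they do so at asymptotically the lowest cost that any provision rule can reach in any equilibrium. The reason is that public expectations respond to how citizens are believed to behave, while a rule fixed in advance does not.

The results assume independent valuations and correct equilibrium beliefs. They do not address citizens who coordinate on signals hidden from the Governor, or how such beliefs are learned. Whether an office that can itself be corrupted could sustain the policy is also open.

## Appendix A: Illustrative Example Proofs

**Proof of Observation 1.** At every admissible profile, $X$ has full support and $\tau(r)=r$. By (1), $g=X$. Hence $D_i=1<\theta_0$, and shirking is strictly optimal. ∎

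**Proof of Observations 2 and 3.** We use Platonov's local limit theorem (see Pitman, 1997). There is an absolute constant $C$ such that any sum $Q$ of independent Bernoulli variables with standard deviation $s>0$ satisfies
$$\big|s\Pr(Q=j)-\varphi((j-\mathbb EQ)/s)\big|\le C/s$$
for all integers $j$, where $\varphi$ is the standard normal density.

Let the office be silent with probability $p$, and fix an admissible profile. After a published figure the Governor provides $(X-\Delta)^+$, which is nondecreasing in $X$. For large $N$ we have $\mu-\Delta\ge qN/2$, and after silence she provides $(\mu-\Delta)\mathbf 1\{X\ge m\}$, where $m=\lceil\mu-\Delta\rceil$.

Each $y_j$ lies in a fixed compact subinterval of $(0,1)$, so $\operatorname{Var}X_{-i}$ is of order $N$. Also $|m-1-\mathbb EX_{-i}|\le\sqrt N+2$. The local limit theorem gives $h_i(m-1)\ge c/\sqrt N$ for large $N$, with $c>0$ independent of the profile, $i$ and $\Delta$. Therefore
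$$D_i\ge p\,cq\sqrt N/2 .$$
This exceeds $\theta$ if $p=1$ and $N$ is large, or if $p=B/\sqrt N$ with $B>2\theta/(cq)$. In both cases full compliance is the unique equilibrium.

If $p=1$ and $\Delta=0$, then $\mathbb Eg/\mu=\Pr(X\ge\mu)\to1/2$ by the central limit theorem. In Observation 3, expected embezzlement is at most $\Delta+pN\le(B+1)\sqrt N$. ∎

## Appendix B: Probability Facts

Let $Q$ be a sum of independent Bernoulli variables with variance $v>0$.

**(F1)** A mass function $p$ is log-concave if its support is an interval and $p(x)^2\ge p(x-1)p(x+1)$. It then satisfies
$$p(u)\,p(u'+j)\le p(u')\,p(u+j)\qquad(u\le u',\ j\ge0).$$
Convolution preserves log-concavity (Keilson and Gerber, 1971). Hence $f$ and every $h_i$ are log-concave.

**(F2)** $\Pr(Q=j)\le1/(2\sqrt v)$ for every $j$ (Baillon, Cominetti and Vaisman, 2016). The bound is preserved when an independent integer variable is added.

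**(F3)** Every mode of $Q$ is within 1 of $\mathbb EQ$ (Darroch, 1964).

**(F4)** An integer variable with variance at most $s^2$, where $s\ge2$, has an atom of mass at least $1/(6s)$ within $2s$ of its mean. Indeed, by Chebyshev's inequality, that interval carries mass at least $3/4$ on at most $4s+1$ points.

**(F5)** Let $\psi(s)=\log\mathbb Ee^{-sQ}$ for $s\ge0$. The tilted law $\Pr(Q=j)e^{-sj-\psi(s)}$ is again that of a sum of independent Bernoulli variables. Its mean is $-\psi'(s)$ and its variance is $\psi''(s)\le e^sv$. Indeed, tilting changes a summand's variance $y(1-y)$ to $y(1-y)e^{-s}/(1-y+ye^{-s})^2\le e^sy(1-y)$.

## Appendix C: Proofs

**Proof of Lemma 1.** Since $y_i\ge q$, we have $f(L)>0$, so every report in $\{0,\dots,L\}$ has positive probability. The inequality in (5) fails at $0$ and holds at $L$, so $1\le T\le L$. By (4), it holds at $r$ exactly when $\tau(r)\le r$.

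Suppose $T<r\le L$. Then $\Pr(X>T)>0$, and hence $f(T-1)>0$. By (F1), $f(T-1)f(r+j)\le f(r-1)f(T+j)$. Summing over $j\ge1$ gives
$$\kappa f(T-1)\Pr(X>r)\le\kappa f(r-1)\Pr(X>T)\le f(r-1)\,Tf(T-1).$$
So the inequality in (5) holds at $r$, which proves the first claim.

Let $G(x)$ be expected provision when the fund is $x$. Put $G^*(x)=x\mathbf 1\{x\ge T\}$ and $e(x)=(x-\tau(x))\mathbf 1\{x\ge T\}\ge0$. After a true report, provision is $G^*(x)-e(x)$. A false report has probability at most $\beta$, so
$$G^*(x)-e(x)-\beta L\le G(x)\le G^*(x)+\beta L.\tag{6}$$
Since $\Pr(R=x)\ge f(x)/2$, equation (4) gives
$$f(x)e(x)\le2\eta xf(x-1)\le2\beta f(x-1).$$
Thus $\mathbb Ee(X)\le2\beta\le\beta L$. Since $q\,h_i(x-1)\le f(x)$ and $k\ge2$, we also have $\mathbb Ee(X_{-i}+1)\le2\beta/q\le\beta L$.

Both bounds now follow from (6), because $D_i=\mathbb E[G(X_{-i}+1)-G(X_{-i})]$ and $D_i^*$ is the same expression with $G^*$. ∎

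**Proof of Lemma 2.** *Part (a).* The claim is trivial if $T=L$, so assume $\Pr(X>T)>0$. We have $f(x)=(1-y_i)h_i(x)+y_ih_i(x-1)$. For $x>T$, (F1) gives
$$f(x)h_i(T-1)-f(T-1)h_i(x)=y_i\big[h_i(x-1)h_i(T-1)-h_i(T-2)h_i(x)\big]\ge0 .$$
Sum over $x>T$, multiply by $T$ and use (5):
$$Th_i(T-1)\Pr(X>T)\ge Tf(T-1)\Pr(X_{-i}>T)\ge\kappa\Pr(X>T)\Pr(X_{-i}>T).$$
Hence $D_i^*\ge(1+\kappa)\Pr(X_{-i}>T)\ge(1+\kappa)\Pr(X>T+1)$.

*Part (b).* By (F4), there is an $x_0$ with $|x_0-\mu|\le2\sqrt V$ and $f(x_0)\ge1/(6\sqrt V)$. The hypothesis on $\mu$ gives $(x_0+1)f(x_0)\ge\kappa$. Therefore $T-1\le x_0\le2\mu$.

By (F1), $f(T-2-j)f(x_0)\le f(T-2)f(x_0-j)$ for $j\ge0$. Summing over $j$ gives
$$\Pr(X\le T-2)\le6\sqrt V f(T-2).$$
Minimality of $T$ gives
$$(T-1)f(T-2)<\kappa.\tag{7}$$
Hence $\mathbb E[X\mathbf 1\{X\le T-2\}]\le6\kappa\sqrt V$. Splitting at $\mu/2$ and using Chebyshev's inequality,
$$\Pr(X\le T-2)\le\Pr(X<\mu/2)+\frac2\mu\cdot6\kappa\sqrt V\le\frac{4V}{\mu^2}+\frac{12\kappa\sqrt V}{\mu}.$$
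By (F2), each of the atoms at $T-1$, $T$ and $T+1$ has mass at most $1/(2\sqrt v)$. In particular, $(T-1)f(T-1)\le\mu/\sqrt v$. Both bounds follow. ∎

**Proof of Proposition 1.** Fix any admissible profile. Since $y_i\ge q$ and $1-y_i\ge\varepsilon_i/2$, we have $y_i(1-y_i)\ge\min\{q,\varepsilon_i\}/4$. Condition (i) gives $v\ge A^2/4$ and $\mu\ge k\ge A^2$. Thus $v\le\mu\le\mu^2/A^2$. Since $\mu\ge k+\mathbb EZ$, condition (ii) gives $\operatorname{Var}Z\le\mu^2/A^2$. Hence
$$V\le2\mu^2/A^2 .$$
As $\kappa<2\theta$, Lemma 2(b) applies and yields
$$\Pr(X\le T+1)\le\frac8{A^2}+\frac{24\sqrt2\,\theta}{A}+\frac3A<\frac\delta4 .$$
By Lemmas 1 and 2(a), every citizen has
$$D_i\ge(1+\delta)\theta\Big(1-\frac\delta4\Big)-\frac\delta4\ge\theta\Big(1+\frac\delta2\Big)-\frac\delta4>\theta .$$
This holds at every admissible profile, with the beliefs that profile induces. So no profile other than full compliance is an equilibrium, and full compliance is one. The Governor's strategy is determined by (1).

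By the same lemmas, expected embezzlement is at most $6\kappa\sqrt{\bar V}+\bar\mu/\sqrt{\bar v}+\delta/6$. This is in turn at most $(12\sqrt2\,\theta+2)\bar\mu/A+\delta/6\le\delta\bar\mu/10$. ∎

**Proof of Proposition 2.** The assumptions give $\rho\le\bar y_i\le1-\rho/2$. Hence $\bar\mu$ and $\bar v$ are of order $N$. Also $\theta\le1/\underline a$.

*Part (a).* Fix a rule and an equilibrium, and put $W=X-g\in[0,N]$. Then
$$S=\sum_i(\bar y_i-y_i)+\mathbb EW,$$
and all terms are nonnegative. We may assume $S\le\theta\sqrt N$, since otherwise the bound holds.

Let $I=\{i:D_i\ge\theta\}$. If $i\notin I$, type $\underline a$ shirks, so $\bar y_i-y_i\ge\rho/2$. Thus only $O(\sqrt N)$ citizens lie outside $I$. Since $y(1-y)$ is 1-Lipschitz,
$$v_I:=\sum_{i\in I}y_i(1-y_i)=\bar v+O(\sqrt N).$$
Put $U=\sum_{i\in I}(y_i-Y_i)$. By independence, $\mathbb E[W(y_i-Y_i)]=y_i(1-y_i)(D_i-1)$. So for any $u>0$,
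$$(\theta-1)v_I\le\mathbb E[WU]\le u\,\mathbb EW+N\,\mathbb E(U-u)^+.\tag{8}$$
Take $\lambda=\sqrt{\log N/v_I}$ and $u=\lambda v_I$. By (F5),
$$\log\mathbb Ee^{\lambda U}\le\tfrac12\lambda^2e^\lambda v_I=\tfrac12\log N+o(1).$$
Since $x^+\le e^{\lambda x}/\lambda$ and $\lambda u=\log N$,
$$\mathbb E(U-u)^+\le\frac{1+o(1)}{\lambda\sqrt N}=O\big((\log N)^{-1/2}\big).$$
The last term of (8) is therefore $o(v_I)$. Dividing by $u=\sqrt{v_I\log N}$ proves (a). None of the error terms depends on the rule or the equilibrium.

*Part (b).* Work at full compliance, where $f$ has full support on $\{0,\dots,N\}$. By (5) and the proof of Proposition 1, $Tf(T-1)\ge\frac34(\theta-1)$. By Hoeffding's inequality, $f$ is exponentially small below $\bar\mu/2$. So $T\ge\bar\mu/2$ for large $N$.

Put $x=T-2$. By (7), $f(x)=O(1/N)$. Since $f(x)\ge(1-\bar y_i)h_i(x)$,
$$(x+1)f(x+1)=\sum_i\bar y_ih_i(x)\le\frac{2N}{\rho}f(x)=O(1).\tag{9}$$
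The point $x_0>x$ from the proof of Lemma 2 has $f(x_0)\ge1/(3\sqrt N)>f(x)$ for large $N$. By log-concavity,
$$\lambda:=\log\frac{f(x+1)}{f(x)}>0,$$
and $f(x-j)\le e^{-\lambda j}f(x)$ for all $j\ge0$. Hence $\Pr(X\le x)\le(1+1/\lambda)f(x)$. With (7), (9) and Lemma 1, this gives
$$S\le\kappa/\lambda+O(1).\tag{10}$$

It remains to bound $\lambda$ from below. Tilt $X$ by $\lambda$ as in (F5). The tilted law $f_\lambda$ is log-concave and has $f_\lambda(x)=f_\lambda(x+1)$, so $x$ is a mode. Its variance is at most $N/4$, so (F4) gives $f_\lambda(x)\ge1/(3\sqrt N)$. By (F3), $x\ge-\psi'(\lambda)-1$. Therefore
$$\log f(x)=\log f_\lambda(x)+\psi(\lambda)+\lambda x\ge-\log(3\sqrt N)-\lambda+\psi(\lambda)-\lambda\psi'(\lambda).$$
By (F5),
$$\psi(\lambda)-\lambda\psi'(\lambda)=-\int_0^\lambda s\psi''(s)\,ds\ge-\tfrac12\lambda^2e^\lambda\bar v .$$
Since $f(x)=O(1/N)$, we obtain
$$\lambda+\tfrac12\lambda^2e^\lambda\bar v\ge\tfrac12\log N-O(1).$$
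The left side increases in $\lambda$, and $\bar v$ is of order $N$. Hence $\lambda\ge(1-o(1))\sqrt{\log N/\bar v}$, and (10) proves (b).

Finally, let $k\to\infty$ and $\delta=k^{-1/4}$. Then $A^2=O(\sqrt k)$, while $\sum_i\min\{q,\varepsilon_i\}\ge\rho k$. So condition (i) holds for large $N$, condition (ii) is trivial, and $\kappa=\theta-1+o(1)$. ∎

**Proof of Proposition 3.** *Part (a).* Among the finitely many pure profiles in which holdouts shirk, choose one that maximizes
$$\Phi=\mathbb Eg-(1-q)\gamma\sum_i\mathbb E[c_i/a_i],$$
with the convention $0/0=0$. Switching type $a>0$ of citizen $i$ from shirking to contributing changes $\Phi$ by $\Pr(a_i=a)/a$ times his gain (2). The maximizer is therefore an equilibrium.

Universal shirking gives $\Phi\ge0$, so the maximizer does too. With $C=(1-q)\sum_i\mathbb Ec_i$, it follows that
$$\theta_0C\le\mathbb Eg\le\mathbb EX=k+\mathbb EZ+C .$$
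Thus $C\le(k+\mathbb EZ)/(\theta_0-1)$, which gives the bound.

For the other two parts, consider universal shirking with $Z=0$. Then $X$ is binomial with $\mu=k$ and $V=k(1-q)$. Provision depends only on $X$ and $R$, so all $D_i$ equal a common value $D$, and $\operatorname{Cov}(g,X)=VD$. It suffices to show $D\le\theta_0$.

*Part (b).* Let $d^*$ maximize the concave function $d-\ell(d)$ on $[0,L]$. It also maximizes it on $(-\infty,L]$. The Governor chooses $d=\tau-g$ in $[\tau-X,\tau]$ to maximize this function, so
$$g=\min\{X,(\tau-d^*)^+\}$$
is a best response. Hence $|g-(\mu-d^*)^+|\le\max\{|X-\mu|,|\tau-\mu|\}$. Since $\tau$ is a conditional expectation of $X$, we get $\operatorname{Var}g\le2V$. By Cauchy–Schwarz, $D\le\sqrt2\le\theta_0$.

*Part (c).* Since $0\le g\le X$,
$$VD\le\mathbb E[X(X-\mu)^+]\le\mu\,\mathbb E(X-\mu)^++V\le\tfrac12\mu\sqrt V+V .$$
As $q\le1/2$, this gives $D\le1+\sqrt{k/2}\le\theta_0$. ∎

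**Proof of Proposition 4.** Fix any strategy profile of the citizens. Put $\kappa=2\theta$ and $m=\sqrt\mu/\kappa$. Since $\mu\ge q\sum_iw_i$, we have $m\ge100$. The Governor maximizes $t^\kappa P(t)$, where $P(t)=\mathbb E\Lambda(X-t)$. This function is positive for $t>0$ and vanishes at $0$ and at infinity. A maximizer therefore exists, and every maximizer satisfies
$$t\,\mathbb E\Lambda'(X-t)=\kappa P(t).\tag{11}$$

*The target is usually met.* Let $\lambda=\pm1/\sqrt\mu$. Payments are independent and lie in $[0,1]$, so
$$\mathbb Ee^{\lambda(X-\mu)}\le\exp\{\mu(e^\lambda-1-\lambda)\}\le e .$$
Also $\mathbb Ee^{\lambda\xi}=10\pi\lambda/\sin(10\pi\lambda)\le2$. Thus each tail of $X-\xi-\mu$ beyond $u\sqrt\mu$ has probability at most $6e^{-u}$, for $u\ge0$.

Write $t=\mu+u\sqrt\mu$. Then $1+u/m\le(t/\mu)^\kappa\le e^{u/m}$. The choice $u=-\log m$ gives
$$(t/\mu)^\kappa P(t)\ge1-\frac{6+\log m}{m}\ge0.89 .$$
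Any $u\ge3$ gives at most $6e^{-0.99u}<0.31$. Every maximizer therefore has $u<3$, and so
$$P(t)\ge e^{-3/m}\Big(1-\frac{6+\log m}{m}\Big)\ge1-\frac{9+\log m}{m}\ge0.86.\tag{12}$$

*Every non-holdout pays in full.* Fix a maximizer $t$. Expected provision at fund $x$ is $G(x)=x\Lambda(x-t)$. Since $|u|\Lambda'(u)\le1/e$ for all $u$, equations (11) and (12) give
$$\mathbb EG'(X)=(1+\kappa)P(t)+\mathbb E[(X-t)\Lambda'(X-t)]\ge\kappa P(t).$$
Both $\log\Lambda$ and $\log\Lambda'$ are $\frac1{10}$-Lipschitz, and $\Lambda'\le\Lambda/10$. So for $x,x'\ge0$ with $|x-x'|\le1$,
$$G'(x')\ge e^{-1/10}\big[\Lambda(x-t)+(x-1)\Lambda'(x-t)\big]\ge0.9\,e^{-1/10}G'(x)\ge0.8\,G'(x).$$
For every $i$ and every $c\in[0,w_i]$, it follows that
$$\mathbb EG'(X_{-i}+c)\ge0.8\times0.86\times2\theta>\theta .$$
The bound is preserved if the Governor mixes over maximizers. The derivative of citizen $i$'s payoff in $c$ is $(1-q)\big(a_i\mathbb EG'(X_{-i}+c)-\gamma\big)$, which is positive for every non-holdout. So all non-holdouts pay in full in any equilibrium. Conversely, this behaviour, zero voluntary payment by holdouts, and any maximizer $t$ form an equilibrium.

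*The loss.* Since $1-\Lambda(x-t)$ decreases in $x$, (12) gives
$$\mathbb E[X(1-\Lambda(X-t))]\le\mu(1-P(t))\le2\theta\sqrt\mu\,(9+\log m)\le\theta\sqrt\mu\,(18+\log\mu).\qquad∎$$
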